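# Post-Processing Random Shortest Grid Paths on Sparse Random Maps: Homotopic Visibility Graphs Beat the Homotopic Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopic Visibility Graph planning (HVG) shortens a grid path and guarantees a result no longer than the shortest path in the same homotopy class. We ask how far it exceeds this guarantee on a typical input. Cells are blocked independently with a small probability $p$, the goal lies far away in a fixed rational direction that is not a grid direction, and the input is a uniformly random shortest 8-connected path. We measure excess length over the straight line, per unit distance. With probability close to one, the shortest homotopic path has excess of order $p^{2/3}$, and we find the leading constant exactly in terms of the Airy function. The best path obtainable by deleting nodes has excess $p$, up to a logarithmic factor. HVG has excess of order $p^2$, and no collision-free path does better by more than a constant factor.

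## 1 Introduction

A shortest path on a grid is usually post-processed before it is used. The simplest methods delete nodes whenever line of sight allows. The funnel algorithm instead pulls the path tight and returns the shortest path in its homotopy class. Senthil Kumar, Aine and Likhachev (2021) proposed a third method, HVG. It collects the obstacle corners that the path sees both horizontally and vertically, and searches the visibility graph on those corners. Their guarantee is that the output is no longer than the homotopic optimum. They note that the output may lie in a different class, but do not quantify what this gains.

We determine the gain on sparse random maps, when ties between shortest grid paths are broken uniformly at random. At obstacle density $p$, the relative excess lengths of the homotopic optimum, of optimal node deletion and of HVG have three different exponents: $2/3$, $1$ and $2$. The Euclidean shortest path also has exponent $2$. Hence HVG closes all but an $O(p^{4/3})$ fraction of the gap between its guarantee and the global optimum. In this setting, exact homotopic tightening is asymptotically the weakest of the three methods.

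Section 2 discusses earlier work and Section 3 fixes terminology. Section 4 states the model and the results, and Section 5 proves them.

## 2 Related Work

Shortest homotopic paths have been studied mainly as an algorithmic problem (Hershberger and Snoeyink 1994; Efrat, Kobourov and Lubiw 2006). Node deletion (Geraerts and Overmars 2007) and string pulling (Han, Uras and Koenig 2020) have been compared with HVG experimentally. Bailey et al. (2021) give worst-case ratios between shortest grid paths and Euclidean shortest paths, and Goldstein et al. (2022) use path counting to choose among tied grid paths. We know of no earlier asymptotic analysis of post-processed path length on random maps.

The closest probabilistic work concerns the taut string in a tube of constant width around Brownian motion (Lifshits and Setterqvist 2015; Schertzer 2018). Our string is instead held by scattered obstacles at random distances from the path. We use two known facts from that literature, with short proofs. The taut string minimizes all convex functionals of the slope, and a lazy string minimizes variation (see also Łochowski and Miłoś 2013). Airy functions accompany cube-root scaling in other Brownian problems, notably that of Groeneboom (1989).

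A uniformly random shortest grid path is a directed polymer among hard obstacles. Lemma 2 adapts the high-temperature free energy bounds of Lacoin (2010) and Alexander and Yıldırım (2015), and follows their combination of second moments and percolation. Lemma 1 is the Lipschitz percolation argument of Dirr et al. (2010).

## 3 Terminology

**Map:** Cells are the unit squares of $\mathbb Z^2$. A path is *free* if it lies in the union of the closed unblocked cells. A corner of a blocked cell is a *convex corner* if the two cells adjoining that cell along an edge at that corner are unblocked. The *tips* of a cell are its top-left and bottom-right corners.

**Staircase:** Fix a rational $\alpha\in(0,1)$, and let $s=(0,0)$ and $g=(n,\alpha n)\in\mathbb Z^2$. A staircase is a path with steps $(1,0)$ and $(1,1)$. Its nodes are $(t,S_t)$, and $\xi_t=S_t-S_{t-1}$. If a free staircase joins $s$ to $g$, the shortest 8-connected paths are exactly the free staircases.

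**HVG:** From every node of the input $P$, scan along the grid lines in four directions, up to the first collision or convex corner. The set $V$ consists of $s$, $g$, the convex corners on $P$, and the convex corners reached by both a horizontal and a vertical scan. HVG returns a shortest free polygonal path from $s$ to $g$ with vertices in $V$. We only use scans that have unblocked cells on both sides, so the treatment of scans along obstacle edges does not matter.

**Excess:** The excess of a path is its length minus the component of its displacement in the direction $(1,\alpha)$. Excess is nonnegative, additive, and at most twice the length. For a path from $s$ to $g$ it is the length minus $|sg|$. Put
$$\Phi(z)=\sqrt{1+z^2}-\frac{1+\alpha z}{\sqrt{1+\alpha^2}}.$$
Then $\Phi(\alpha)=\Phi'(\alpha)=0$ and $\Phi''(z)=(1+z^2)^{-3/2}$. A segment with displacement $(x,y)$, $x>0$, has excess
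$$x\,\Phi(y/x)\le \frac{(y-\alpha x)^2}{2x}.\tag{1}$$
For slopes in $[0,1]$ the reverse inequality holds up to a constant factor.

## 4 HVG on Sparse Random Maps

Block each cell independently with probability $p$. Given the map, choose $P$ uniformly among the free staircases from $s$ to $g$. We compare four excesses:

- $E_{\rm hom}$, of the shortest free path homotopic to $P$;
- $E_{\rm del}$, of the shortest free polygonal path from $s$ to $g$ whose vertices are a subsequence of the nodes of $P$;
- $E_{\rm HVG}$, of the output of HVG on $P$;
- $E_{\rm opt}$, of the shortest free path from $s$ to $g$.

Let $\sigma^2=\alpha(1-\alpha)$, and define
$$\lambda(v)=-\frac{\operatorname{Ai}'(v^2)}{\operatorname{Ai}(v^2)},\qquad \kappa=\int_0^\infty\frac{(\lambda(v)-v)^2}{2\lambda(v)}\,dv\approx0.116 .$$

**Main result:** *For every rational $\alpha\in(0,1)$ and every $\delta\in(0,1)$ there are $c,C,p_0>0$ with the following property. For $0<p<p_0$ and all sufficiently large $n$, depending on $p$, with probability at least $1-\delta$ a free staircase exists and*
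$$1-\delta\ \le\ \frac{E_{\rm hom}/n}{\kappa\,(1+\alpha^2)^{-3/2}\,(2\sigma^4p)^{2/3}}\ \le\ 1+\delta,$$
$$\frac{c\,p}{\log(1/p)}\ \le\ \frac{E_{\rm del}}n\ \le\ C\,p\log(1/p),$$
$$c\,p^2\ \le\ \frac{E_{\rm opt}}n\ \le\ \frac{E_{\rm HVG}}n\ \le\ C\,p^2 .$$

**Why the exponents differ:** The following is only a heuristic. Following a random walk at horizontal scale $L$ costs excess about $1/L$ per step. A chord of length $L$ cuts off area $L^{3/2}$, so homotopic tightening stops at $L=p^{-2/3}$. Deletion only needs the chord itself to be free, and reaches $L=p^{-1}$. The scans of HVG travel distance $1/p$, and the walk needs $L=p^{-2}$ steps to wander that far.

## 5 Proof

We first reduce statements about $P$ to large deviation estimates for a walk with independent steps. Theorems 1 and 2 then treat $E_{\rm hom}$ and $E_{\rm del}$. Theorem 3 bounds $E_{\rm opt}$ from below, and Theorem 4 bounds $E_{\rm HVG}$ from above.

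Throughout, $p$ is small and $n$ is large. The constants $c,C$ may change from line to line and depend only on $\alpha$ and $\delta$. When an auxiliary constant is chosen large or small, the constants preceding that choice do not depend on it.

### 5.1 Reduction to independent steps

**Lemma 1:** *Let each site $(k,j)$, $0\le k\le N$, $j\ge1$, be good or bad. Suppose every finite set $A$ of sites is entirely bad with probability at most $\theta^{|A|}$, where $\theta\le1/100$. Then almost surely there are good sites $(k,f(k))$, $0\le k\le N$, with $|f(k)-f(k-1)|\le1$. They can be chosen so that $\Pr(f(k)>j)\le(4\theta)^j$ for all $j\ge1$.*

**Proof:** Consider walks that start at any $(k,0)$. A move goes one unit up into a bad site, or from $(k,j)$ to $(k\pm1,j-1)$ when $j\geq1$. Let $f(k)-1$ be the greatest height reachable in column $k$. Then $(k,f(k))$ is good and neighbouring values differ by at most one.

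A self-avoiding walk to $(k,i)$ with $D$ downward moves enters $i+D$ bad sites. There are at most $3^{i+2D}$ such walks. Summing $3^{i+2D}\theta^{i+D}$ over $i\ge j$ and $D\ge0$ gives the bound. ∎

**Lemma 2:** *Let $Z$ be the number of free staircases from $s$ to $g$. For a suitable $C$, the event $\mathcal G=\{Z\ge e^{-Cp^2n}\,\mathbb EZ\}$ has probability at least $1-\delta/2$.*

**Proof:** A diagonal step is free with probability $1-p$ and a horizontal step with probability $1-p^2$. Different columns are independent. So all staircases with the same ends are free with the same probability.

Let $T=\lfloor\varepsilon_0/p^2\rfloor$ and $w=\lceil\sqrt T\rceil$. Choose times $0=t_0<\dots<t_N=n$ with gaps in $[T,3T]$ and $\alpha t_k\in\mathbb Z$. Define windows
$$W_{k,j}=\{(t_k,\alpha t_k+i):(j-1)w\le i<jw\}.$$
Take $x\in W_{k,j}$ and $y\in W_{k+1,j'}$ with $|j-j'|\le1$. By the local limit theorem, each half of a uniform staircase from $x$ to $y$ has density at most $C$ with respect to independent Bernoulli($\alpha$) steps. This has two consequences.

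First, at least half of these staircases stay within distance $Cw$ of the segment $xy$. Let $Z_{xy}$ count the free ones among those that do.

Second, let $R$ count the times at which two independent uniform staircases from $x$ to $y$ are within distance one. For unconditioned walks the expected count is at most $C\sqrt T$ from any starting positions. The Markov property, applied on each half, gives $\mathbb ER^i\le i!(C\sqrt T)^i$.

Steps starting at vertical distance two or more use disjoint cells. Hence, for small $\varepsilon_0$,
$$\frac{\operatorname{Var}Z_{xy}}{(\mathbb EZ_{xy})^2}\le4\,\mathbb E\big[(1-p)^{-R}-1\big]\le C\sqrt{\varepsilon_0}.$$
Call the pair $x,y$ *poor* if $Z_{xy}<\frac12\mathbb EZ_{xy}$. This has probability at most $C\sqrt{\varepsilon_0}$.

For $k<N$, call $(k,j)$ bad if, for some $j'$ with $|j-j'|\le1$, more than $w^2/100$ pairs in $W_{k,j}\times W_{k+1,j'}$ are poor. This also has probability at most $C\sqrt{\varepsilon_0}$. Sites with different $k$, or with $j$ differing by more than a constant, depend on disjoint cells. So for small $\varepsilon_0$, Lemma 1 applies with $\theta$ as small as we wish. With probability at least $1-\delta/2$ we then have $f(1)=f(N-1)=1$, and $s$ and $g$ have at most $w/10$ poor partners in $W_{1,1}$ and $W_{N-1,1}$ respectively.

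For $1\le k\le N-2$, discard the points of $W_{k,f(k)}$ with more than $w/10$ poor partners in $W_{k+1,f(k+1)}$. In $W_{N-1,1}$, discard the poor partners of $g$. Each window loses at most $w/10$ points. So at least $(0.8w)^{N-1}$ sequences lead from $s$ to $g$ through these windows without using a poor pair.

A Bernoulli($\alpha$) walk joins each consecutive pair with probability at least $c/w$, and joins $s$ to $g$ with probability at most one. Each sequence therefore contributes at least $(c/4w)^N\mathbb EZ$ free staircases. Thus $Z\ge c^Nw^{-1}\mathbb EZ$, with $N\le n/T$. ∎

We say that a statement holds **typically** if, for each small $p$, the probability that $\mathcal G$ occurs and the statement fails tends to zero as $n\to\infty$. It suffices to show that each bound of the main result holds typically.

Let $\mathbb Q$ be the law under which the steps $\xi_t$ are independent Bernoulli($\alpha$) and the map is then drawn conditionally on the walk being free. Given $S_n=\alpha n$, this law weights a map and a free staircase by $1/\mathbb EZ$, where our model uses $1/Z$. Also $\mathbb Q(S_n=\alpha n)\ge1/(n+1)$. So every event $H$ satisfies
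$$\Pr(\mathcal G\cap H)\le(n+1)\,e^{Cp^2n}\,\mathbb Q(H).\tag{2}$$

### 5.2 The homotopic optimum

Let $R_t=[t-1,t]\times[l_t,u_t]$ be the maximal vertical stack of unblocked cells containing step $t$ of $P$. Then $l_t\le S_{t-1}\le S_t\le u_t$.

A *string* on an interval of times is a real sequence $(y_t)$ with $y_{t-1}\ge l_t$ and $y_t\le u_t$ for each step $t$ of the interval. We identify it with the polygon through the points $(t,y_t)$, and write $\Delta y_t=y_t-y_{t-1}$. A nondecreasing string stays in the rectangles $R_t$, so it is free.

**Lemma 3:** *Among the strings with given feasible ends, one string, called taut, minimizes $\sum\psi(\Delta y_t)$ for every convex $\psi$. Its slope decreases at $t$ only if $y_t=l_{t+1}$, and increases only if $y_t=u_t$. The taut string from $s$ to $g$ has excess $E_{\rm hom}$.*

**Proof:** Minimize $\sum(\Delta y_t)^2$. Varying one coordinate gives the condition on slopes. For another string $y'$ with the same ends, convexity and summation by parts give
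$$\sum\psi(\Delta y'_t)-\sum\psi(\Delta y_t)\ge\sum\big(\psi'(\Delta y_t)-\psi'(\Delta y_{t+1})\big)(y'_t-y_t)\ge0,$$
where $\psi'$ is the right derivative.

Taking $\psi(z)=(-z)_+$ shows that the taut string is nondecreasing whenever some string with the same ends is. So the taut string from $s$ to $g$ is free, and vertical interpolation is a homotopy from it to $P$.

Conversely, the universal cover of the free component of $s$ is a tree of vertical stacks, in which $P$ follows a path without backtracking. Every homotopic path therefore meets the sets $R_t\cap R_{t+1}\subseteq\{t\}\times[l_{t+1},u_t]$ in order. It is at least as long as the string through the meeting points. ∎

Put $\varphi_\beta(z)=(z-\beta)_+$ for $\beta>\alpha$, and $\varphi_\beta(z)=(\beta-z)_+$ for $\beta<\alpha$. Taylor's formula gives
$$\Phi(z)=\int\varphi_\beta(z)\,\Phi''(\beta)\,d\beta.\tag{3}$$
By Lemma 3 we may minimize each $\varphi_\beta$ separately. Each of these problems is solved by a Markov chain.

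Let $T=\lceil1/p\rceil$ and $\eta=(\sigma^2/2p)^{1/3}$. Let $M^{\rm pin}_\beta$ be the minimum of $\sum\varphi_\beta(\Delta y_t)$ over strings on $[0,T]$ with $y_0=S_0$ and $y_T=S_T$. Let $M^{\rm loose}_\beta\le M^{\rm pin}_\beta$ be the minimum with no condition on the ends.

**Lemma 4:** *Write $\beta=\alpha+v\sigma^2/\eta$. For fixed $v\ne0$, as $p\to0$, both $\mathbb E_{\mathbb Q}M_\beta^{\rm pin}$ and $\mathbb E_{\mathbb Q}M_\beta^{\rm loose}$ equal*
$$\frac{T\sigma^2}{\eta}\left(\frac{(\lambda(v)-|v|)^2}{4\lambda(v)}+o(1)\right).$$
*For all $v\neq0$, both are at most $CT/(\eta(1+v^2))$.*

**Proof:** We treat $v>0$ and give the changes for $v<0$ at the end.

Put $A_t=S_{t-1}-l_t$ and $B_t=u_t-S_t$. Under $\mathbb Q$ the triples $(\xi_t,A_t,B_t)$ are independent and identically distributed. Given $\xi_t=1$, the variables $A_t,B_t$ are independent and take the value $k\ge0$ with probability $p(1-p)^k$. Given $\xi_t=0$, they have the same law conditioned on not both being zero.

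*The lazy string.* Given $y_0$, let $y_t$ be the point of $[l_{t+1},u_t]$ nearest to $y_{t-1}+\beta$, with $l_{T+1}$ read as $-\infty$. For any other string $y'$, the point $y_t$ lies between $y_{t-1}+\beta$ and $y'_t$. Hence
$$\varphi_\beta(\Delta y_t)+(y'_t-y_t)_+=(y'_t-y_{t-1}-\beta)_+\le\varphi_\beta(\Delta y'_t)+(y'_{t-1}-y_{t-1})_+ .$$
Summing over $t$ shows that the lazy string started from $y_0=+\infty$ has cost $M^{\rm loose}_\beta$.

The variables $Y_t=S_t-\min(y_{t-1}+\beta,u_t)$ form the Markov chain
$$Y_t=\max\big(\min(Y_{t-1},A_t)+\xi_t-\beta,\ -B_t\big).\tag{4}$$
The cost of the lazy string is $D=\sum_{t=1}^{T-1}(Y_t-A_{t+1})_+$. Thus $M^{\rm loose}_\beta=D$ when $Y_0=-\infty$. Moving the last point to $S_T$ gives $M^{\rm pin}_\beta\le D+(Y_T)_+$ when $Y_0=0$. We analyse both initial conditions together.

*Moments.* Put $W_{k,t}=S_t-S_k-\beta(t-k)$. Induction in (4) gives, for $1\le r\le t$,
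$$-B_r-\max_{r-1\le k\le t}|W_{k,t}|\ \le\ Y_t\ \le\ A_r+\max_{r-1\le k\le t}|W_{k,t}|.$$
Since $Y_0\le0$, it also gives
$$Y_t\le\max_{0\le k\le t}W_{k,t}.\tag{5}$$

Let $\tau=\lceil\eta^2\rceil$. The minimum of $\tau$ consecutive $A_r$, or $B_r$, has an exponential tail at scale $1/(p\tau)=O(\eta)$. So every moment of $Y_t/\eta$ is bounded, uniformly in $p$, in $t\ge\tau$ and in bounded $v$. By (5), the first $\tau$ terms of $D$ and the term $(Y_T)_+$ have total expectation $O(\eta)=o(T/\eta)$.

Given $Y_t=\eta y$, the expectation of $(Y_t-A_{t+1})_+$ is $\frac12p\eta^2y_+^2+O(p\eta(1+|y|^3))$. Let $\pi_p$ be the law of $Y_t/\eta$ averaged over $\tau\le t<T$. Since $p\eta^2=\sigma^2/2\eta$,
$$\mathbb E_{\mathbb Q}D=\frac{T\sigma^2}{\eta}\left(\frac14\int y_+^2\,d\pi_p+o(1)\right).\tag{6}$$

*The limit equation.* Let $\chi$ be smooth, with $h=\chi'$ compactly supported. Condition on $Y_t=\eta y$. Taylor-expand the effect of the increment $\xi_{t+1}-\beta$, and sum over the values of $A_{t+1}$ or $B_{t+1}$ that truncate it in (4). The value $k$ has probability $p(1+O(p(k+1)))$, and $p\eta=\sigma^2/2\eta^2$. This gives
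$$\mathbb E\big[\chi(Y_{t+1}/\eta)-\chi(y)\big]=\frac{\sigma^2}{2\eta^2}\left(h'(y)-2vh(y)-\int_0^y zh(z)\,dz+O\Big(\frac{1+y^2}{\eta}\Big)\right).$$
Here $-\int_0^y zh(z)\,dz$ equals the integral of $\chi(z)-\chi(y)$ over the interval between $0$ and $y$.

Average over $\tau\le t<T$. The left side telescopes to $O(1/T)=o(\eta^{-2})$. By the moment bounds, every subsequential limit $\pi$ of $\pi_p$ satisfies
$$\int(h'-2vh)\,d\pi=\int zh(z)G(z)\,dz,$$
where $G(z)=\pi((z,\infty))$ for $z>0$ and $G(z)=\pi((-\infty,z))$ for $z<0$. So $\pi'+2v\pi+zG=0$ in the sense of distributions. In particular, $\pi$ has a continuous density.

*Solution.* For $z>0$ put $G_\pm(z)=G(\pm z)$. The density at $\pm z$ is $-G_\pm'(z)$, so
$$G_\pm''\pm2vG_\pm'=zG_\pm .\tag{7}$$
The bounded solutions of (7) are the multiples of $e^{\mp vz}\operatorname{Ai}(z+v^2)$. Hence $-G_\pm'(0)=(\lambda\pm v)G_\pm(0)$, where $\lambda=\lambda(v)$.

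Continuity of the density at zero and $G_+(0)+G_-(0)=1$ now give $G_\pm(0)=(\lambda\mp v)/2\lambda$. This determines $\pi$. Integrating (7),
$$\frac14\int y_\pm^2\,d\pi=\frac12\int_0^\infty zG_\pm(z)\,dz=\frac{-G_\pm'(0)\mp2vG_\pm(0)}2=\frac{(\lambda\mp v)^2}{4\lambda}.\tag{8}$$
Together with (6), this proves the asymptotic formula.

*The uniform bound.* For $v\le1$ it follows from the moment bounds. For $\beta\ge1$ the string $P$ has cost zero. Otherwise put $\theta=\beta-\alpha$. Hoeffding's lemma gives $\mathbb Ee^{8\theta(\xi_t-\beta)}\le1$, so (5) and the maximal inequality give $\mathbb Q(Y_t>y)\le e^{-8\theta y}$. Hence
$$\mathbb E_{\mathbb Q}M^{\rm pin}_\beta\le C(Tp\,\theta^{-2}+\theta^{-1})\le CT/(\eta v^2).$$

*Negative $v$.* The chain is still (4), and step $t$ now costs $(\beta-\xi_t-\min(Y_{t-1},A_t)-B_t)_+$. The loose optimum starts at $y_0=l_1$, that is, at $Y_0=+\infty$. Pinning the last point adds at most $(Y_{T-1})_-+1$. Inequality (5) becomes $Y_t\ge\min_kW_{k,t}$, and $y_-$ replaces $y_+$ in (6). The limit equation is unchanged, and we use the lower signs in (8). ∎

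**Theorem 1:** *Typically $E_{\rm hom}/n$ is within a factor $1\pm\delta$ of $\kappa(1+\alpha^2)^{-3/2}(2\sigma^4p)^{2/3}$.*

**Proof:** Cut $[0,n]$ into blocks of $T$ steps and a shorter remainder. For each block let $X^{\rm pin}=\int M_\beta^{\rm pin}\Phi''(\beta)\,d\beta$, and define $X^{\rm loose}$ likewise. By (3) and Lemma 3, $X^{\rm pin}$ is the excess of the pinned taut string of the block. So $0\le X^{\rm loose}\le X^{\rm pin}\le CT$.

Restricting the global taut string to the blocks, and concatenating the pinned strings, we get
$$\sum X^{\rm loose}\le E_{\rm hom}\le\sum X^{\rm pin}+CT.$$
By Lemma 4 and dominated convergence, both block variables have $\mathbb Q$-mean
$$(1+o(1))\,T\,\Phi''(\alpha)\,(\sigma^2/\eta)^2\,\kappa,\qquad\text{where }(\sigma^2/\eta)^2=(2\sigma^4p)^{2/3}.$$
Blocks are independent under $\mathbb Q$. By the multiplicative Chernoff bound, either sum deviates from its mean by a fraction $\delta/2$ with probability at most $2e^{-cp^{5/3}n}$. Since $p^{5/3}\gg p^2$, inequality (2) completes the proof. ∎

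### 5.3 Node deletion

**Theorem 2:** *Typically $cp/\log(1/p)\le E_{\rm del}/n\le Cp\log(1/p)$.*

**Proof:** For the upper bound, use blocks whose length $T\in[1/p,2/p)$ is a power of two. In each block, take the chord between the end nodes if it is free. Otherwise bisect and recurse.

Under $\mathbb Q$, a chord spanning $t$ steps has expected excess at most $1/8$, by (1). It is used only if its parent chord is blocked. Given the walk, that has probability at most $4pt$. So each level contributes $O(1)$ in expectation, and a block has mean excess $O(\log(1/p))$ and excess at most $CT$. The Chernoff bound gives failure probability $e^{-cnp^2\log(1/p)}$, and (2) applies.

For the lower bound let $W=\lceil Kp^{-1}\log(1/p)\rceil$, and use blocks of $3W$ steps. Measure $S_t-\alpha t$ from the start of a block. Call the block *tilted* if this quantity stays in $[-\sqrt W,\sqrt W]$ on the first third and in $[2\sqrt W,4\sqrt W]$ on the last third. By Donsker's theorem, the Chernoff bound and (2), typically at least $2c_1n/W$ blocks are tilted, where $c_1>0$ does not depend on $K$.

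Call a segment *long* if it is not horizontal and spans at least $W$ columns. The long segments of a monotone lattice polygon from $s$ to $g$ have at most $2n/W$ endpoints, ordered in both coordinates. So the number of possible families of long segments is at most $e^{C(n/W)\log W}\le e^{Cpn/K}$. A family spanning at least $c_1n$ columns is free with probability at most $e^{-c_1pn}$. For large $K$, typically no such family is free.

Now take any free path obtained by deletion. If it has no vertex in the first third, or none in the last third, of a tilted block, then a long segment covers that third. So at least $c_1n/W$ tilted blocks have a vertex in both thirds. Between those two vertices the excess is at least $c$, by the triangle inequality and the reverse of (1). ∎

### 5.4 A lower bound for all free paths

**Theorem 3:** *Typically $E_{\rm opt}\ge cp^2n$.*

**Proof:** Put $D=\lceil K/p\rceil$, $N=\lfloor n/D\rfloor$, $\theta=\alpha/10$ and $z=y-\alpha x$. Suppose a free path has excess at most $c_2p^2n$. Cut it at its first visits to the lines $x=kD$, $0\le k\le N$. Let part $k$ have length $L_k$ and excess $e_k$, and let $\zeta_k$ be the total variation of $z$ on it.

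Resolving the unit tangent along and across $(1,\alpha)$ gives
$$\zeta_k^2\le C\big(L_k^2-(L_k-e_k)^2\big)\le CL_ke_k.$$
Also $L_k\le e_k+C(D+\zeta_k)$. Hence $\zeta_k\le C(\sqrt{De_k}+e_k)$. If $c_2$ is small in terms of $K$, the Cauchy–Schwarz inequality gives $\sum\zeta_k\le\theta N/2$. So at least half of the parts have $\zeta_k\le\theta$.

Round the values of $z$ at the cuts to multiples of $\theta$. The rounded sequence starts at zero and has variation at most $2\theta N$. There are at most $C^N$ such sequences, with $C$ absolute. A part with $\zeta_k\le\theta$ stays within vertical distance $2\theta<\alpha/4$ of the line of slope $\alpha$ given by its rounded starting value.

In the column $[t-1,t]$, the heights of this line at $t-3/4$ and $t-1/4$ differ by $\alpha/2$. One of them is therefore at least $\alpha/4$ from every integer. So the rounded value specifies one cell in each of $D$ columns that must be unblocked. The probability that such a path exists is at most $C^N2^Ne^{-KN/2}$, which tends to zero for large $K$. ∎

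### 5.5 The upper bound for HVG

We route along a coarse approximation of $P$, through obstacles that the scans are certain to find. Where the map or the path is atypical, we return to corners close to $P$. We describe those corners first.

For $0<t<n$, call $(t,l_{t+1})$ an *anchor* if $l_{t+1}>\max(0,l_1,\dots,l_t)$. Also call $(t,u_t)$ an anchor if $u_t<\min(\alpha n,u_{t+1},\dots,u_n)$. An anchor is a tip of the blocked cell just below $R_{t+1}$, or just above $R_t$. We call that cell its *anchor cell*.

**Lemma 5:** *For every free staircase from $s$ to $g$ the following hold.*

1. *Every anchor belongs to $V$.*
2. *Let each of $(t,y)$ and $(t',y')$ be an anchor, $s$ or $g$, with $t<t'$ and $y\le y'$. Then a free monotone polygonal path with vertices in $V$ joins them.*
3. *If the axis-parallel rectangle spanned by two nodes contains a blocked cell, it contains an anchor cell.*

**Proof:** Rotation by $180^\circ$ exchanges the two kinds of anchor, so we treat the first kind.

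(1) Let $y=l_{t+1}$. We have $l_t\le y-1$ and $u_t\ge S_t\ge y$. So the cells above and to the left of the anchor cell are unblocked, and $(t,y)$ is a convex corner. If $S_t=y$, it lies on $P$. Otherwise the downward scan from $(t,S_t)$ runs between cells of $R_t$ and $R_{t+1}$ and reaches it. Let $r$ be the last time with $S_r=y$. For $r<k\le t$ we have $l_k\le y-1$ and $u_k\ge y+1$. So the rightward scan from $(r,y)$ reaches it too.

(2) By the definitions, $y\ge l_k$ for $k\le t+1$ and $y\le u_k$ for $k\ge t$. The same holds for $(t',y')$. Hence the medians of $y,S_k,y'$, for $t<k<t'$, complete the two ends to a nondecreasing string. The taut string is then nondecreasing, and so is free. If its slope decreases at $r$, the incoming slope is positive. Then
$$l_{r+1}=y_r>y_{r-1}\ge\max(0,l_1,\dots,l_r),$$
so the bend is an anchor. Increases of slope are symmetric.

(3) Let the nodes have times $t<t'$, and suppose the cell lies below $P$. Then $\max_{t<r\le t'}l_r>S_t\geq\max(0,l_1,\dots,l_{t+1})$. The first $r$ attaining this maximum gives an anchor cell in the rectangle. ∎

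Let $\ell=\lfloor\varepsilon/p\rfloor$, where the constant $\varepsilon$ is small enough for Lemmas 6 and 7. The position of a cell means the position of its centre. We use the following terms.

- The *halo* of a cell consists of the other cells at offsets $(i,j)$ with $\max(|i|,|j|)\le\sqrt\ell$, or with $\min(|i|,|j|)\le1$ and $\max(|i|,|j|)\le\ell$. It has at most $20\ell$ cells.
- A *beacon* is a blocked cell whose halo is unblocked.
- A blocked cell is *$d$-isolated* if no other blocked cell lies within $L^\infty$ distance $d$. Beacons are $\sqrt\ell$-isolated.
- Two cells are *linked* if all four segments between their tips are free.
- A *slab* is a strip $2k\ell\le x\le(2k+1)\ell$, $k\in\mathbb Z$.

A line of positive slope through a tip of a cell misses the interior of that cell. All links below have positive slope, so they are never obstructed by their own end cells.

**Lemma 6:** *Let $d\in\{p^{-1/10},\sqrt\ell\}$. Let $a,b$ be cells at horizontal distance $X\in[\ell,5\ell]$, with the slope of $ab$ in $[\alpha/2,2\alpha]$. Outside an event of probability at most $p^{1000}$, the following holds. If $a$ and $b$ are $d$-isolated, some beacon is linked to both. It lies within horizontal distance $\ell/10$ of the midpoint of $ab$, and within vertical distance $C\ell/d$ of $ab$.*

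**Proof:** Let $m=\lfloor p^{-1/100}\rfloor$ and $\omega=M\ell/(md)$, where $M$ is a large constant. Let $x$ be the horizontal distance from $a$, and $z$ the height above the line $ab$. For $1\le i\le m$, box $i$ consists of the cells with
$$|x-X/2-4i\ell/m^3|\le\ell/m^3,\qquad|z-i\omega|\le m^4 .$$
It has at least $\ell m$ cells, so it contains a blocked cell except with probability $e^{-\varepsilon m/2}$. Expose each box in a fixed order, up to its first blocked cell $w_i$. The unexposed cells remain independent.

*Route $i$* is the set of cells whose interiors meet a segment from a tip of $w_i$ to a tip of $a$ or $b$. In the coordinates $(x,z)$, both legs of this route have absolute slope $(2\omega/X)(i+o(1))$. So a cell at horizontal distance $r$ from the nearer of $a,b$ lies on at most $C(1+md/(Mr))$ routes.

No $w_j$ lies on any route, because $\omega\gg m^4$. Different $w_i$ are at least $\alpha\ell/m^3\gg\sqrt\ell$ apart in both original coordinates. So none lies in the halo of another, and each cell lies in at most two of their halos.

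We split the route cells into three groups.

- Cells with $r\le d/3$ are unblocked if $a$ and $b$ are $d$-isolated.
- There are at most $Cm^2d\le p^{-0.6}$ cells with $d/3<r\le md$. Except with probability $p^{1200}$, fewer than $3000$ of them are blocked. For large $M$ these spoil at most $m/2$ routes.
- Let $N_i$ consist of the remaining cells of route $i$ and the halo of $w_i$. Then $|N_i|\le C\ell$, and each cell lies in at most $C$ of these sets.

If at least $m/2$ of the sets $N_i$ contain a blocked cell, then at least $m/C$ of them contain distinct blocked cells. This has probability at most $2^m(C\varepsilon)^{m/C}\le2^{-m}$ for small $\varepsilon$. Outside the listed events, some $w_i$ has an unblocked route and an unblocked halo. ∎

**Lemma 7:** *Let $\Gamma$ be a line with slope in $[\alpha/2,2\alpha]$, and take at most $p^{-2}$ consecutive slabs. Outside an event of probability at most $p^{1000}$, one can choose a beacon in each slab so that consecutive beacons are linked, their heights above $\Gamma$ lie in $[0,p^{-1/5}]$, and consecutive heights differ by at most $C$.*

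**Proof:** Let $h=\lceil K/\varepsilon\rceil$ and $J=\lfloor p^{-1/10}\rfloor$. For $1\le j\le J$, box $(k,j)$ consists of the $\ell h$ cells of the $k$th slab whose height above $\Gamma$ is in $[(j-1)h,jh)$. It has no blocked cell with probability at most $e^{-K/2}$.

A *witness* for $(k,j)$ is a tuple of distinct blocked cells of one of two kinds:

- a pair $(a,w)$ with $a$ in the box and $w$ in the halo of $a$;
- a triple $(a,b,w)$ with $a$ in the box, $b$ in a box $(k+1,j')$ with $|j'-j|\le1$, and $w$ obstructing a segment between tips of $a$ and $b$.

The expected number of witnesses for one site is at most $CK^2\varepsilon$.

A halo contains at most $C\sqrt\ell\,hJ\le p^{-0.7}$ cells of the boxes, and at most $p^{-5}$ halos meet the boxes. So except with probability $p^{1195}$, no halo contains more than $4000$ blocked cells of the boxes. On this exceptional event, declare all sites good. Otherwise call $(k,j)$ bad if $j\le J$ and its box has no blocked cell or has a witness.

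Off the exceptional event, each cell occurs in witnesses for at most $C$ sites. For the cell $w$ of a pair this follows from the halo bound, since the halo relation is symmetric. In every other role, the position of the cell determines $k$ and $j$ up to $O(1)$.

Suppose a nonempty set $A$ of sites is entirely bad. Then either half of its boxes have no blocked cell, or at least $|A|/C$ of its sites have pairwise disjoint witnesses. The probability of this is at most
$$2^{|A|}\big(e^{-K|A|/4}+(CK^2\varepsilon)^{|A|/C}\big)\le100^{-|A|},$$
once $K$ is chosen large and then $\varepsilon$ small. By Lemma 1, $f(k)\le J$ for all $k$, except with probability $p^{-2}2^{-J}$. Choose any blocked cell in each box $(k,f(k))$. ∎

**Lemma 8:** *Fix an $\ell\times\ell$ square of cells and let $D=\lceil p^{-3/5}\rceil$. There is an event of probability at most $p^{1000}$, determined by the cells within distance $\ell$ of the square, outside which the following holds. Every free staircase from $s$ to $g$ that rises by at least $\alpha\ell/2$ inside the square has a $p^{-1/10}$-isolated anchor cell in the square, within vertical distance $D$ of the staircase.*

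**Proof:** We exclude two events. The first is that some $D\times D$ subsquare has no blocked cell. Its probability is at most $\ell^2e^{-p^{-1/5}}$.

The second is that there are $k=\lceil p^{-3/10}\rceil$ disjoint pairs of blocked cells, each pair within distance $p^{-1/10}$ and with a member in the square. The expected number of such pairs is at most $Cp^{-1/5}$. So this event has probability at most $(Cp^{-1/5})^k/k!\le(Cp^{1/10})^k$.

Cut the staircase inside the square into parts that each rise by $D$. The rectangle spanned by each part contains a $D\times D$ square, and hence an anchor cell by Lemma 5(3). Alternate rectangles give at least $cp^{-2/5}>k$ anchor cells, pairwise at least $D$ apart. If none were isolated, the second event would occur. ∎

**Theorem 4:** *Typically $E_{\rm HVG}\le Cp^2n$.*

**Proof:** We construct a free path with vertices in $V$ and excess at most $Cp^2n$.

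*Step 1: a coarse approximation of $P$.* Let $\rho=\lfloor\alpha\ell/100\rfloor$. Cut $P$ into *pieces*. A piece ends as soon as $S_t-\alpha t$ has changed by at least $\rho$ since its start, or after $\rho^2$ steps. Let $\Delta_i$ be the duration of piece $i$, and put $\zeta_i=\rho^2/\Delta_i\ge1$.

Under $\mathbb Q$, with the walk continued past time $n$, the $\zeta_i$ are independent and identically distributed. Hoeffding's maximal inequality gives $\mathbb Q(\zeta_i\ge x)\le2e^{-2x}$ for $x>1$. So $\mathbb E_{\mathbb Q}\exp(\zeta_i-\Lambda\Delta_i/\rho^2)\le1$ for a large absolute constant $\Lambda$. Stop the resulting supermartingale at the piece that reaches time $n$. This gives
$$\mathbb E_{\mathbb Q}\exp\Big(\sum\zeta_i\Big)\le\exp\big(\Lambda(n/\rho^2+1)\big).$$
By Markov's inequality and (2), the pieces completed by time $n$ typically satisfy
$$\sum\zeta_i\le Cp^2n.\tag{9}$$

Let $\gamma$ be the polygon through the ends of these pieces. It stays within vertical distance $2\rho+2$ of $P$. On a piece with $\Delta_i\ge20\ell$, its slope is within $\alpha/1000$ of $\alpha$.

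*Step 2: atypical parts of the map.* Consider all instances of Lemmas 6 and 8. Consider also the instances of Lemma 7 in which $\Gamma$ joins two lattice points at horizontal distance at most $\rho^2$ and the slabs lie between those points. Each exceptional event depends only on the map, in a region of diameter at most $R=\lceil p^{-3}\rceil$.

Tile the plane by $R\times R$ squares. Call a tile *faulty* if an exceptional event occurs whose region comes within distance $R$ of the tile. There are fewer than $p^{-100}$ relevant instances, so this has probability at most $p^{900}$. Tiles whose indices agree modulo $5$ are independent. Hence any $k$ given tiles are all faulty with probability at most $p^{36k}$.

Put $N=\lceil(n+1)/R\rceil$ and $k=\lceil p^2N\rceil$. The tiles visited by a staircase are ordered in both coordinates. There are at most $\binom{N+k}k^2\le(6/p^2)^{2k}$ such sets of $k$ tiles. So typically every staircase from $s$ to $g$ visits fewer than $k$ faulty tiles.

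Call a piece *calm* if it is completed by time $n$, lasts at least $20\ell$ steps, and starts in a tile that is not faulty. A completed piece shorter than $20\ell$ has $\zeta_i\ge c\ell$. Pieces starting in faulty tiles last at most $k(R+\rho^2)$ steps in total. Together with (9), this gives, for large $n$,
$$\sum_{i\text{ not calm}}(\Delta_i+\ell)\le Cp^2n.\tag{10}$$

*Step 3: crossing calm pieces.* A *stretch* is a maximal sequence of consecutive calm pieces. For each stretch, list the slabs that lie inside a single one of its pieces. Each piece contains at least nine.

Discard the first and last slab of the list. In the new first and last slab, choose an isolated anchor cell by Lemma 8. That lemma applies because $P$ rises across a slab by at least $0.999\alpha\ell-6\rho\ge\alpha\ell/2$ and by at most $\ell$. In the remaining slabs choose beacons by Lemma 7, one piece at a time, taking $\Gamma$ to be the line of $\gamma$ on that piece.

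This leaves a gap next to each anchor cell and a gap between consecutive pieces. The ends of a gap are at horizontal distance between $\ell$ and $5\ell$, and within vertical distance $3\rho$ of $\gamma$. So their slope lies in $[\alpha/2,2\alpha]$. Fill each gap by Lemma 6, with $d=p^{-1/10}$ next to an anchor cell and $d=\sqrt\ell$ between pieces.

Every chosen beacon lies within vertical distance $4\rho$ of $\gamma$, and at least $\ell$ from the ends of the stretch. We claim it has a tip in $V$. Suppose it lies below $P$, and let $q$ be its top-left tip, which is a convex corner. If $q$ is on $P$, we are done. Otherwise a node of $P$ lies directly above $q$, within distance $8\rho$. Since $\gamma$ changes by at least $49\rho$ over $\ell/2$ columns, a node also lies directly to the left of $q$, within distance $\ell/2+1$. The scans from these two nodes run between cells of the halo, so both reach $q$. For a beacon above $P$, use the bottom-right tip in the same way.

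Consecutive chosen cells are linked. So the two anchors of the stretch are joined by a free path with vertices in $V$.

*Step 4: the total excess.* A link from Lemma 7 in piece $i$ has displacement $(x,y)$ with $x\ge\ell$ and $|y-\alpha x|\le C(\ell\rho/\Delta_i+1)$. There are at most $\Delta_i/\ell$ such links. By (1), and since $\Delta_i\le\rho^2$, their total excess is at most
$$C(\rho^2/\Delta_i+\Delta_i/\ell^2)\le C\zeta_i.$$

Each of the two links between pieces $i$ and $i+1$ has $x\ge\ell/3$ and
$$|y-\alpha x|\le C(\ell\rho/\Delta_i+\ell\rho/\Delta_{i+1}+\sqrt\ell).$$
Its excess is at most $C(\zeta_i+\zeta_{i+1})$. The gaps next to the anchor cells cost at most $C\ell$ per stretch.

Finally, use Lemma 5(2) to join $s$ to the first stretch, each stretch to the next, and the last stretch to $g$. The anchors are ordered in both coordinates, because they lie in rectangles spanned by disjoint parts of $P$. Each connection is monotone. Its length is therefore at most $C$ times the sum of $\ell$ and the durations of the non-calm pieces it passes.

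The number of stretches exceeds the number of non-calm pieces by at most one. By (9) and (10), the total excess is at most $Cp^2n$. ∎

Theorems 1–4 and Lemma 2 together prove the main result.

## 6 Conclusion & Future Work

On sparse random maps, with a distant goal and a uniformly random shortest grid path as input, HVG has excess of the same order $p^2$ as the Euclidean shortest path. Every post-processor that preserves the homotopy class has excess at least of order $p^{2/3}$. Every post-processor that only deletes nodes has excess at least of order $p/\log(1/p)$. The advantage of HVG comes from the corners its scans collect beyond those needed for its guarantee.

The results are asymptotic as $p\to0$. They do not cover dense maps or deterministic tie-breaking rules, and they do not locate the density at which the three methods begin to separate. It remains open whether the excess of HVG matches that of the optimum in its leading constant. The logarithmic gap for node deletion is also open.
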